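# Sketching Multiway Data: Tight Bounds for Slice-Wise Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampled tensor regression compresses the sample mode of the data with one random matrix. It then fits a $D_1\times D_2\times D_3$ model of Tucker rank $R$, each of whose $D_3$ slices has its own design. Yu & Liu (2016) use $O((D_1D_2D_3)^2/(\delta\epsilon^2))$ rows for a $(1+\epsilon)$-approximation with failure probability $\delta$. We determine how far this can be lowered when the designs may have any condition number. Suppose that $R\ge2$, the dimensions are large multiples of $R$, both $\epsilon$ and $(\log D_3)/D_1$ are small, and there are enough samples. Then, at constant success probability, the optimal size of an oblivious sketch is

$$\Theta\left(\frac{D_1}{\epsilon}+\frac1{\epsilon^2}\min\Big\{D_1,\ (R^3+RD_3)\log\Big(2+\frac{D_1}{R^2+D_3}\Big)\Big\}\right).$$

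A Gaussian sketch attains this size, and no decoder can do with fewer rows. In the same regime, sketch-and-solve with a count sketch needs $\Theta(D_1^2D_3/(\delta\epsilon^2))$ rows for $\delta\le1/20$.

## 1. Introduction

Multiway data often pose many related regression problems over the same samples. A climate record, for example, gives one forecasting problem for each measured variable. Tensor regression stacks the coefficient matrices of these problems and requires the stack to have low Tucker rank. To save time and memory, Yu & Liu (2016) multiply every slice of the data by the same $K\times T$ random matrix before fitting.

Their bound on $K$ is quadratic in the number of entries of the model. Standard tools place the optimal size between $\Omega(D_1/\epsilon)$ and $O(D_1/\epsilon^2)$, unless there are exponentially many slices. The first figure is the cost of unconstrained least squares. The second is the cost of preserving the loss of every model. Neither involves the rank, so they do not tell us what the rank constraint costs.

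In this paper we close the gap, in the regime described in the abstract and stated precisely as (A) in Section 4.1. Table 1 lists the results, with

$$p=R^3+RD_3,\qquad h=p\log(2+RD_1/p),\qquad \Phi=\min\{D_1,h\}.$$

**Table 1.** Rows for a $(1+\epsilon)$-approximation. The tight bounds assume (A). The one for count sketch also assumes $\delta\le1/20$ and $T\ge D_1D_3/\epsilon$.

| SKETCH | ROWS | SOURCE |
|---|---|---|
| Count sketch | $O((D_1D_2D_3)^2/(\delta\epsilon^2))$ | Yu & Liu (2016) |
| Count sketch, sketch-and-solve | $\Theta(D_1^2D_3/(\delta\epsilon^2))$ | Theorem 5.7 |
| Best oblivious sketch | $\Omega(D_1/\epsilon)$ and $O(D_1/\epsilon^2)$ | standard tools |
| Best oblivious sketch | $\Theta(D_1/\epsilon+\Phi/\epsilon^2)$ | Theorem 5.6 |

In the worst case, then, the rank constraint never makes the sketch smaller than for least squares. It makes the sketch larger by a factor of order $1/\epsilon$ once $R^3+RD_3\ge D_1$.

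The parts of the Tucker model enter very differently. Each parameter of the core and of the third factor costs $1/\epsilon^2$ rows, times a logarithm, until the total reaches $D_1/\epsilon^2$. The first factor costs $D_1/\epsilon$ and sets the logarithm. The dimension $D_2$ does not appear at all.

For the upper bound, we eliminate the first factor and bound the degree of the variety of residuals that remain. For the lower bound, we build slice-wise linear equations whose low-rank solutions approximate a hypercube of dimension $\Omega(\Phi)$.

## 2. Preliminary

Tensors are calligraphic, and $U_m=\mathcal U_{:,:,m}$ is the $m$th slice. The products $S\mathcal U$ and $\mathcal UB$ are taken slice by slice. An unmarked norm is Euclidean or Frobenius. The letters $c,C$ denote positive absolute constants, and $[n]=\{1,\dots,n\}$.

**Tucker Rank.** A tensor has rank at most $R$ if all three of its unfoldings do. Such tensors form a closed set. When $R\le\min_iD_i$, they are exactly the tensors of the form

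$$W_m=AG_mB^\top.\tag{1}$$

Here $A\in\mathbb R^{D_1\times R}$, and $B\in\mathbb R^{D_2\times R}$ has orthonormal columns. The tensor $\mathcal G$ is the mode-3 product of an $R\times R\times R$ core with a $D_3\times R$ matrix, so it is quadratic in $p$ parameters.

**Sketches.** A Gaussian sketch $S\in\mathbb R^{K\times T}$ has independent $N(0,1/K)$ entries. A count sketch has independent columns, each with one random sign in a uniformly random row. Put

$$\Gamma=S^\top S-I,\qquad \Delta(\mathcal U,\mathcal V)=\langle S\mathcal U,S\mathcal V\rangle-\langle\mathcal U,\mathcal V\rangle .$$

For vectors $a,b$, both sketches satisfy

$$\mathbb E(a^\top\Gamma b)^2\le2\|a\|^2\|b\|^2/K.\tag{2}$$

For a Gaussian sketch and unit tensors, $\Delta(\mathcal U,\mathcal V)$ is an average of $K$ independent centered Gaussian quadratic forms. Their matrix $\sum_mU_mV_m^\top$ has norm at most 1. Hence (2) also holds for $I_{D_3}\otimes\Gamma$, and Bernstein's inequality gives

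$$\Pr\big[|\Delta(\mathcal U,\mathcal V)|>C(\sqrt{u/K}+u/K)\big]\le2e^{-u}.\tag{3}$$

If $G\in\mathbb R^{n\times d}$ has independent $N(0,1/n)$ entries and $n\ge d+u$, then (Vershynin, 2018, Theorem 4.6.1)

$$\Pr\big[\|G^\top G-I\|_{\rm op}>C\sqrt{(d+u)/n}\big]\le2e^{-u}.\tag{4}$$

**Degree.** We use two facts from algebraic geometry.

- *Multihomogeneous Bézout bound* (Morgan & Sommese, 1987). Consider $q+n$ polynomial equations in $(\theta,a)\in\mathbb C^q\times\mathbb C^n$, of degree at most 4 in $\theta$ and at most 1 in $a$. They have at most $4^q\binom{n+q}q$ isolated solutions.
- *Hilbert function bound* (Chardin, 1989). Let $V$ be an irreducible complex affine variety of dimension at most $q$. The polynomials of degree at most $t$, restricted to $V$, form a space of dimension at most $\deg V\cdot\binom{t+q}q$.

## 3. Related Work

For least squares in $d$ variables, the optimal sketch size is $\Theta(d/\epsilon)$ (Sarlós, 2006; Clarkson & Woodruff, 2009). Epperly & Webber (2026) give sharp constants for sketch-and-solve. The rate $1/\epsilon$ persists under convex constraints (Pilanci & Wainwright, 2015).

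Haupt et al. (2017) sketch tensor regression with a scalar response, using roughly the number of parameters divided by $\epsilon^2$. Ma & Solomonik (2021) treat rank-constrained least squares with one design. Their upper bounds are up to $1/\epsilon$ times the unconstrained ones.

The closest lower bound is that of Mai et al. (2023), who show that $k$-sparse regression needs $\Theta(k\log(d/k)/\epsilon^2)$ rows. We follow them in planting a weak Gaussian signal and in enforcing equations with heavily weighted samples. Their feasible set is combinatorial from the start, whereas we must extract a combinatorial set from the rank constraint. The quadratic exponents in our construction are borrowed from Strassen's (1987) degeneration of matrix multiplication.

Zhang & Kileel (2023; 2025) bound covering numbers and sketch sizes of varieties through dimension and degree, and Lemma 5.2 is in that spirit. What is new is the variety to which the idea is applied, and the matching lower bound. We also use variable projection (Golub & Pereyra, 1973), entrywise powers of Gram matrices (Alon, 2003), and the block decomposition of Candès et al. (2006).

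A count sketch with $O(d^2/(\delta\epsilon^2))$ rows embeds a $d$-dimensional subspace (Meng & Mahoney, 2013; Nelson & Nguyen, 2013; following Clarkson & Woodruff, 2013). Li & Liu (2022) show that this is tight for embeddings. Theorem 5.7 uses collisions between blocks of about $1/\epsilon$ samples, as they do. It adds a mechanism by which one collision in any one of many slices spoils the minimizer.

## 4. Hard Instances of Tensor Regression

### 4.1 Tensor Regression

An *instance* consists of $\mathcal X\in\mathbb R^{T\times D_1\times D_3}$ and $\mathcal Y\in\mathbb R^{T\times D_2\times D_3}$. Every $X_m$ is required to have full column rank, so that minima are attained. Define

$$\mathcal L(\mathcal W)=\sum_m\|Y_m-X_mW_m\|^2,\qquad \mathrm{OPT}=\min_{\operatorname{rank}\mathcal W\le R}\mathcal L(\mathcal W).$$

A *$(1+\epsilon)$-approximation* is a tensor of rank at most $R$ with loss at most $(1+\epsilon)\mathrm{OPT}$. Let $\mathcal L_S$ be the loss of $(S\mathcal X,S\mathcal Y)$. *Sketch-and-solve succeeds* if $\mathcal L_S$ attains its minimum over tensors of rank at most $R$, and every minimizer is a $(1+\epsilon)$-approximation.

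An *oblivious scheme* draws $S\in\mathbb R^{K\times T}$ independently of the data and applies an arbitrary decoder to $(S,S\mathcal X,S\mathcal Y)$. Let $K^\star$ be the least $K$ for which some scheme returns a $(1+\epsilon)$-approximation with probability at least $0.9$ on every instance.

Our lower bounds assume, for a sufficiently large absolute constant $C_0$, that

$$R\ge2,\quad \min_iD_i\ge C_0R,\quad \log D_3\le D_1/C_0,\quad \epsilon\le1/C_0,\quad T\ge C_0D_1/\epsilon^2.\tag{A}$$

### 4.2 Selection Systems

A *column* of $\mathcal W$ is a column of one of its slices. Its *head* consists of its first $R$ coordinates. Suppose that $\operatorname{rank}\mathcal W\le R$ and that some columns $f_1,\dots,f_R$ have heads $e_1,\dots,e_R$. Then

$$\text{every column with head }(y_1,\dots,y_R)\text{ equals }\textstyle\sum_jy_jf_j.\tag{5}$$

Slice-wise equations $C_mW_m=E_m$, with at most $D_1$ rows each, can confine every column to an affine subspace, provided the subspaces within one slice are parallel. We will name some columns and constrain them in this way. Unnamed columns get right-hand side zero, so they may be set to zero.

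Fix $r\le R/2$, a number $\tau\in(0,1)$, and sizes $n_1,\dots,n_M$. For $g\in[M]$, $|s|<r$ and $t\in[n_g]$, reserve two coordinates $\alpha_{gst},\beta_{gst}$ outside the head. Below, $i$ and $j$ range over $[r]$. The *selection system* consists of the following constraints.

1. Column $f_i$ has head $e_i$ and equal entries at $\alpha_{gst}$ and $\beta_{gst}$. These entries are zero if $i-s\notin[r]$. Otherwise we write them as $\tau^{-2si}x_t^{g,i,i-s}$ and require $\sum_tx_t^{g,i,i-s}=1$.
2. Column $f_{r+j}$ has head $e_{r+j}$, and $f_{r+j}(\alpha_{gst})=t\,f_{r+j}(\beta_{gst})$ whenever $j+s\in[r]$. For $2r<l\le R$, column $f_l$ is the $l$th standard basis vector.
3. A *reference group* has $r$ columns. The $j$th has head $\sum_i\tau^{(i-j)^2}e_i-e_{r+j}$ and vanishes at all $\beta$ coordinates.
4. For each $g$, *group $g$* has $r$ columns. The $j$th has head $\sum_i\tau^{(i-j)^2}\zeta^{gij}e_i-e_{r+j}$, with the $\zeta^{gij}$ free. It vanishes at the coordinates $\alpha_{gst}$ belonging to this $g$.

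Every remaining coordinate of $f_1,\dots,f_{2r}$ must equal a chosen affine function of the $\alpha,\beta$ entries of the same column. The function is zero unless we say otherwise.

By (5), constraints 3 and 4 say that

$$f_{r+j}(\beta_{gst})=\sum_i\tau^{(i-j)^2}f_i(\beta_{gst}),\qquad f_{r+j}(\alpha_{gst})=\sum_i\tau^{(i-j)^2}\zeta^{gij}f_i(\alpha_{gst}).$$

Substitute these into constraint 2 and multiply by $\tau^{2sj+s^2}$. On tensors of rank at most $R$, the system becomes

$$\sum_tx_t^{gij}=1,\qquad \sum_{i:\ i-s\in[r]}\tau^{(i-j-s)^2}(\zeta^{gij}-t)\,x_t^{g,i,i-s}=0\quad(j+s\in[r]).\tag{6}$$

Conversely, every solution of (6) defines named columns that satisfy the constraints and span $R$ dimensions.

System (6) is square and polynomial in $\tau$. At $\tau=0$ it splits into one block for each triple $(g,i,j)$:

$$\textstyle\sum_tx_t=1,\qquad(\zeta-t)x_t=0\quad(t\in[n_g]).\tag{7}$$

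The solutions of (7) are $x=e_{t_0}$, $\zeta=t_0$, for $t_0\in[n_g]$. Each has a nonsingular Jacobian, because the linearized equations force $dx_t=0$ for $t\ne t_0$, then $d\zeta=0$ and $dx_{t_0}=0$. In the limit, therefore, a group makes $r^2$ independent choices among $n_g$ options while using only $O(rn_g)$ coordinates.

## 5. Theoretical Analysis

The first three lemmas give the upper bound, and the next two give the lower bound. We begin with a form of the affine embedding of Clarkson & Woodruff (2013).

**Lemma 5.1 (Affine Embedding).** *Let $X$ have at most $d$ columns and let $Y$ be any matrix of the same height. Let $\xi$ be the supremum of $|\operatorname{tr}U^\top\Gamma U|/\|U\|^2$ over nonzero $U=XV+tY$. If the random symmetric matrix $\Gamma$ satisfies (2), then $\mathbb E\xi^2\le18d^2/K$. For a Gaussian sketch with $K\ge d+u$, we have $\xi\le C\sqrt{(d+u)/K}$ with probability at least $1-Ce^{-u}$.*

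*Proof.* Let $O$ be an orthonormal basis of the range of $X$. Let $E$ be the part of $Y$ orthogonal to it, normalized if nonzero. Writing $U=OV'+t'E$ gives

$$\xi\le\|O^\top\Gamma O\|_{\rm op}+\|O^\top\Gamma E\|+|\operatorname{tr}E^\top\Gamma E|.$$

By (2), each term has second moment at most $2d^2/K$.

In the Gaussian case, (4) bounds the first term and (3) bounds the third. The second is $\|(SO)^\top SE\|$, where $SE$ is independent of $SO$. Given $SO$, Gaussian concentration bounds it by $\|SO\|_{\rm op}(\sqrt d+\sqrt{2u})/\sqrt K$ with probability at least $1-e^{-u}$. ∎

For $\mathcal G$ as in (1), let $P_{\mathcal G}$ be the orthogonal projection of $\mathbb R^{T\times R\times D_3}$ onto the complement of $\{(X_mAG_m)_m:A\in\mathbb R^{D_1\times R}\}$.

**Lemma 5.2 (Residual Entropy).** *Fix $\mathcal Z\in\mathbb R^{T\times d\times D_3}$ with $d\le2R$. Let $\mathcal K(\mathcal Z)$ be the cone of all tensors $P_{\mathcal G}(\mathcal ZB')$, over all $\mathcal G$ and all $B'\in\mathbb R^{d\times R}$. For $0<\eta\le1$, its unit tensors have an $\eta$-net of size at most $\exp(Ch\log(e/\eta))$.*

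*Proof.* Collect the parameters of $\mathcal G$ and $B'$ in $\theta\in\mathbb R^q$, where $p\le q\le3p$. Put $n=RD_1$ and $y(\theta)=\mathcal ZB'$. Let $H(\theta)$ be the matrix of the map $A\mapsto(X_mAG_m)_m$. For $\mu>0$, define $\varphi_\mu(\theta)=y-Ha$, where

$$(H^\top H+\mu I)a=H^\top y.\tag{8}$$

For real $\theta$, we have $\varphi_\mu(\theta)\to P_{\mathcal G}(\mathcal ZB')$ as $\mu\to0$.

Let $V$ be the complex Zariski closure of the image of the rational map $\varphi_\mu$. It is irreducible, of some dimension $q'\le q$. Restrict $\theta$ to a generic affine space of dimension $q'$, on which $\varphi_\mu$ is dominant and generically finite. A generic affine space of codimension $q'$ meets $V$ in $\deg V$ points, each with a finite nonempty fiber.

The points of these fibers are isolated solutions of (8) together with $q'$ affine equations in $y-Ha$. All these equations have degree at most 4 in $\theta$ and at most 1 in $a$. Hence, for every $\mu$,

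$$\deg V\le4^q\binom{n+q}{q}\le e^{Ch}.$$

Now take $J\ge2$ unit tensors of the cone with $\|\mathcal U_i\pm\mathcal U_j\|>\eta$ for all $i\neq j$. For small $\mu$, they are approximated by real points $v_1,\dots,v_J\in V$ whose pairwise cosines have absolute value below $1-\eta^2/2$.

Put $t=\lceil2\eta^{-2}\log J\rceil$. The matrix of $t$th powers of these cosines is strictly diagonally dominant. So the polynomials $\langle v_i,\cdot\rangle^t$ are linearly independent on $V$. With $x=\eta^2/4$, the Hilbert function bound gives

$$J\le\deg V\binom{t+q}q\le\deg V\,(1+x)^t(1+1/x)^q\le e^{1/4}\sqrt J\,(5/\eta^2)^q\deg V.$$

Thus $J\le2(\deg V)^2(5/\eta^2)^{2q}$. A maximal such family, together with its negatives, is the required net. ∎

Fix $\mathcal G$ and $B$ in (1) and minimize the loss over $A$. The resulting *refitted residual* is

$$\rho=\mathcal Y\Pi+P_{\mathcal G}(\mathcal YB)B^\top,\qquad\Pi=I-BB^\top.$$

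It is the residual of a feasible tensor, so $\|\rho\|^2\ge\mathrm{OPT}$. The next lemma removes the dependence on $D_2$.

**Lemma 5.3 (Refitted Residuals).** *Let $S$ be Gaussian with $K\ge h$. With probability at least $0.95$, every refitted residual satisfies $|\Delta(\rho,\rho)|\le C\sqrt{h/K}\,\|\rho\|^2$.*

*Proof.* Stack the slices of $\mathcal Y$ into a $TD_3\times D_2$ matrix. Split a full ordered basis of its right singular vectors into a block $V_0$ of the first $2R$, followed by blocks $V_1,V_2,\dots$ of $R$ each. The last block may be shorter. Let $s_j$ be the largest singular value in block $j$.

Every refitted residual has norm at least $\|\mathcal Y\Pi\|$. So the squared singular values after the first $R$ sum to at most $\mathrm{OPT}$, and $R\sum_{j\ge1}s_j^2\le\mathrm{OPT}$. Put $w_0=1$ and $w_j=s_j\sqrt{R/\mathrm{OPT}}$ for $j\ge1$, taking $w_j=0$ if $\mathrm{OPT}=0$. Then $\sum_{j\ge1}w_j^2\le1$.

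Let $\xi_{jk}$ be the supremum of $|\Delta(\mathcal U,\mathcal V)|$ over unit $\mathcal U\in\mathcal K(\mathcal YV_j)$ and $\mathcal V\in\mathcal K(\mathcal YV_k)$. We bound it by chaining. By Lemma 5.2, each such tensor is a sum of increments indexed by $l\ge0$. The $l$th increment has norm at most $3\cdot2^{-l}$ and takes at most $e^{Ch(l+1)}$ values. Bilinearity, (3) and a union bound give

$$(\mathbb E\xi_{jk}^2)^{1/2}\le C\sum_{l,l'\ge0}2^{-l-l'}(l+l'+2)\sqrt{h/K}\le C\sqrt{h/K}.$$

Therefore $\Xi=(\sum_{j,k}w_j^2w_k^2\xi_{jk}^2)^{1/2}$ satisfies $\mathbb E\Xi^2\le Ch/K$.

Now fix $\rho$, and put $\rho_1=P_{\mathcal G}(\mathcal YB)$ and $B_j=V_j^\top B$. Since $\Pi B=0$,

$$\Delta(\rho,\rho)=\Delta(\rho_1,\rho_1)+\Delta(\mathcal Y\Pi,\mathcal Y\Pi).$$

Write $\rho_1=\sum_j\mathcal U_j$, where $\mathcal U_j=P_{\mathcal G}(\mathcal YV_jB_j)\in\mathcal K(\mathcal YV_j)$. Let $b_0=2$ and $b_j=\|B_j\|/\sqrt R$ for $j\ge1$, so that $\sum_jb_j^2\le5$.

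For $j\ge1$ we have $\|\mathcal U_j\|\le s_j\|B_j\|\le w_jb_j\|\rho\|$. These norms sum to at most $\|\rho\|$, so $\|\mathcal U_0\|\le2\|\rho\|=w_0b_0\|\rho\|$. By Cauchy–Schwarz,

$$|\Delta(\rho_1,\rho_1)|\le\|\rho\|^2\sum_{j,k}\xi_{jk}w_jw_kb_jb_k\le5\Xi\|\rho\|^2.$$

Let $\mathcal Y'=\mathcal Y(I-V_0V_0^\top)$. The same bound holds for $\mathcal Y'B=\sum_{j\ge1}\mathcal YV_jB_j$, because $P_{\mathcal G}$ is the identity when $\mathcal G=0$.

Finally, consider

$$\mathcal U'=\mathcal Y\Pi+\mathcal Y'BB^\top=\mathcal YV_0(V_0^\top\Pi)+\mathcal Y'.$$

The first expression shows that $\|\mathcal U'\|^2\le2\|\rho\|^2$ and that

$$\Delta(\mathcal Y\Pi,\mathcal Y\Pi)=\Delta(\mathcal U',\mathcal U')-\Delta(\mathcal Y'B,\mathcal Y'B).$$

The second lets us apply Lemma 5.1 to the stacked slices of $\mathcal YV_0$ and $\mathcal Y'$, with $I\otimes\Gamma$. It gives $|\Delta(\mathcal U',\mathcal U')|\le\xi'\|\mathcal U'\|^2$, where $\mathbb E\xi'^2\le72R^2/K\le Ch/K$.

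Altogether $|\Delta(\rho,\rho)|\le(10\Xi+2\xi')\|\rho\|^2$. Neither $\Xi$ nor $\xi'$ depends on $\rho$, so Markov's inequality finishes the proof. ∎

We turn to the lower bound.

**Lemma 5.4 (Hypercube).** *Assume (A). There is an instance with $3D_1$ samples and loss $\mathcal L_0$, and a set of $N$ coordinates with $c\Phi\le N\le D_1$, with the following properties. Let $z(\mathcal W)\in\mathbb R^N$ be the first column of $W_1$ restricted to those coordinates.*

*(a) For each $\sigma\in\{\pm1\}^N$, some $\mathcal W$ of rank at most $R$ has $\mathcal L_0(\mathcal W)\le\epsilon$ and $\|z(\mathcal W)-\sigma\|_\infty\le\epsilon$, and its slice $W_1$ vanishes outside the first column.*

*(b) If $\operatorname{rank}\mathcal W\le R$ and $\mathcal L_0(\mathcal W)\le3$, then $z(\mathcal W)$ is within $\epsilon$ of $\{\pm1\}^N$ in the maximum norm.*

*Proof.* Use the selection system with $r=\max\{1,\lfloor R/8\rfloor\}$. Add an *output column* with head $e_1+\dots+e_r$, as the first and only named column of slice 1.

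*Slices.* We have two ways to lay out the named columns.

- In the *narrow layout*, each named column is the first column of its own slice. When unnamed columns vanish, the mode-2 rank is 1 and the mode-3 rank equals the mode-1 rank. This uses $R+(M+1)r+1$ slices, so it allows $M\le D_3/(2r)$.
- In the *wide layout*, each of $f_1,\dots,f_{2r}$ has its own slice, the other $f_l$ share one slice, and each group has one slice. Constraints that share a slice are parallel. If $M\le R-2r-3$, then at most $R$ slices are used, and only their first $R$ columns. So modes 2 and 3 have rank at most $R$.

Let $M_0=\max\{\lfloor D_3/(2r)\rfloor,R-2r-3\}$. For any $M\le M_0$, one of the layouts turns every solution of (6) into a tensor of rank at most $R$. Note that $M_0r^2\ge cp$ and $M_0rR\le p$.

*Coordinates.* Give every group the size $n=2^\ell$, the largest power of two not exceeding $\max\{2,RD_1/(8p)\}$. Put

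$$k=\min\{M_0r^2,\lfloor D_1/(32\ell)\rfloor\},\qquad M=\lceil k/r^2\rceil,\qquad N=k\ell.$$

Since $c\log(2+RD_1/p)\le\ell\le\log_2D_1$, we have $k\ge1$ and $N\ge c\Phi$.

Enumerate $\{\pm1\}^\ell$ as $b_1,\dots,b_n$, and choose $k$ triples $(g,i,j)$. For each, reserve $\ell$ coordinates on which $f_i$ equals $\sum_tx_t^{gij}b_t$. By (5), the output column carries these same values, and they form $z$. On the solutions of (7), $z$ ranges over exactly $\{\pm1\}^N$.

There are at most $4Mrn$ coordinates of type $\alpha$ or $\beta$. If $n=2$, this is at most $8k+8r\le D_1/2$. If $n>2$, it is at most $4M_0r\cdot RD_1/(8p)\le D_1/2$. Together with the head and the $N\le D_1/32$ output coordinates, they fit in $D_1$.

*Choice of $\tau$.* Let $\mu=\epsilon/(4Mr^2)$. By the implicit function theorem, the solutions of (7) persist for small $\tau$. So for every $\sigma$, system (6) has a solution with $\mu\|x\|^2\le\epsilon/2$ and $\|z-\sigma\|_\infty\le\epsilon$.

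Next, sum the second equation of (6) over $t$. This gives a linear system for $\zeta$ whose matrix is $I+O(\tau)$ and whose right-hand side is linear in $x$ with bounded coefficients. So the solutions with $\mu\|x\|^2\le3$ stay bounded as $\tau\to0$, and their limit points solve (7). Fix $\tau$ so small that, in addition, all these solutions have $z$ within $\epsilon/2$ of the cube.

*The loss.* Set

$$\mathcal L_0(\mathcal W)=\mu F(\mathcal W)+\nu\|\mathcal W\|^2+\lambda\sum_m\|C_mW_m-E_m\|^2.$$

Here $F$ comes from samples that read $x$ off the columns $f_i$. Thus $F\ge\|x\|^2$, with equality when unnamed columns vanish. Each term needs at most $D_1$ samples, and the second gives every design full column rank.

Choose $\nu>0$ so that $\nu\|\mathcal W\|^2\le\epsilon/2$ on the finitely many solutions selected above. This proves (a).

Consider the tensors of rank at most $R$ with $\mu F+\nu\|\mathcal W\|^2\le3$ and with $z$ at distance at least $\epsilon$ from the cube. They form a compact set, and none of them satisfies the equations. So for large $\lambda$ they all have $\mathcal L_0>3$. This proves (b). ∎

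The next lemma is a standard argument of Fano type.

**Lemma 5.5 (Sign Recovery).** *Let $\sigma$ be uniform on $\{\pm1\}^N$. Let $Q\in\mathbb R^{T_0\times N}$ and $\omega\in\mathbb R^{T_0}$ have independent $N(0,1/T_0)$ entries. Let $S_0$ consist of $T_0$ fixed columns of an independent random matrix $S$ with $K$ rows. Suppose that an estimator sees $S$, $Q$ and $S_0(\omega+\gamma Q\sigma/\sqrt N)$, and gets at most $N/4$ signs of $\sigma$ wrong with probability at least $0.89$. Then $K\ge N/(12\gamma^2)$.*

*Proof.* Compare the joint law of $\sigma$ and the observations with the same law at $\gamma=0$. Let $P$ be the projection onto the row space of $S_0$. Conditioning on $(\sigma,S,Q)$ shows that the Kullback–Leibler divergence is

$$\frac{T_0\gamma^2}{2N}\,\mathbb E\|PQ\sigma\|^2\le K\gamma^2/2.$$

At $\gamma=0$ the estimate is independent of $\sigma$. By symmetry and Hoeffding's inequality, it then succeeds with probability $\pi\le\min\{1/2,e^{-N/8}\}$. By data processing, the divergence is at least $0.89\log(1/\pi)-0.35\ge\frac13\log(1/\pi)\ge N/24$. ∎

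**Theorem 5.6 (Main).** *Under (A),*

$$K^\star=\Theta\big(D_1/\epsilon+\Phi/\epsilon^2\big).$$

*Sketch-and-solve with a Gaussian sketch attains the upper bound, which needs only $R\le\min_iD_i$, $\log D_3\le D_1$ and $\epsilon\le1$. The lower bound holds even if the decoder is given all of $\mathcal X$.*

*Proof. Upper bound.* Let $K\ge C(D_1/\epsilon+\Phi/\epsilon^2)$, and apply Lemma 5.1 to each slice. With probability at least $0.95$, we have $|\Delta(\mathcal U,\mathcal V)|\le\xi\|\mathcal U\|\|\mathcal V\|$ on the linear space of tensors $(X_mV_m+t_mY_m)_m$, where $\xi=O(\sqrt{D_1/K})$. In particular $\mathcal L_S$ lies between $(1-\xi)\mathcal L$ and $(1+\xi)\mathcal L$, so it attains its minimum.

If $\Phi=D_1$, then $\xi\le\epsilon/3$ and we are done. Otherwise put $\epsilon'=\epsilon/6$. Then $4\xi^2\le\epsilon'$. Except with further probability $0.05$, Lemma 5.3 gives $|\Delta(\rho,\rho)|\le\epsilon'\|\rho\|^2$ for all refitted residuals.

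The residual of a feasible $\mathcal W$ is $\rho+v$, where $\rho$ is its refitted residual and $v\perp\rho$. Both lie in the linear space above. Hence

$$\mathcal L_S(\mathcal W)\ge(1-\epsilon')\|\rho\|^2-2\xi\|\rho\|\|v\|+(1-\xi)\|v\|^2\ge(1-2\epsilon')\|\rho\|^2+\tfrac12\|v\|^2.$$

A true minimizer has $v=0$, so $\min\mathcal L_S\le(1+\epsilon')\mathrm{OPT}$. Every sketched minimizer therefore satisfies

$$(1-2\epsilon')(\|\rho\|^2-\mathrm{OPT})+\tfrac12\|v\|^2\le3\epsilon'\,\mathrm{OPT}.$$

Since $\|\rho\|^2\ge\mathrm{OPT}$, its loss $\|\rho\|^2+\|v\|^2$ is at most $(1+6\epsilon')\mathrm{OPT}$.

*Lower bound $\Phi/\epsilon^2$.* Take the instance of Lemma 5.4 and the random objects of Lemma 5.5, with $T_0=T-3D_1$ and $\gamma=20\epsilon$. Append $T_0$ samples that are zero outside slice 1. In slice 1, their design is $Q/\sqrt N$ on the coordinates of $z$ and zero elsewhere. Their first response is $\omega+\gamma Q\sigma/\sqrt N$, and their other responses are zero.

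By (4), with probability at least $0.99$, the contribution of the first column on these samples is

$$\|\omega+Q(\gamma\sigma-z)/\sqrt N\|^2=(1\pm\epsilon)\big(1+\|z-\gamma\sigma\|^2/N\big)\quad\text{for all }z.\tag{9}$$

Put $a=1+(1-\gamma)^2$. By part (a) of Lemma 5.4,

$$\mathrm{OPT}\le\epsilon+(1+\epsilon)(a+3\epsilon)\le a+7\epsilon.$$

So a $(1+\epsilon)$-approximation has loss at most $a+10\epsilon\le3$, and part (b) applies to it. If a fraction $\phi$ of the signs of its $z$ differ from $\sigma$, then its loss is at least

$$(1-\epsilon)(a+4\gamma\phi-4\epsilon)\ge a+4\gamma\phi-10\epsilon.$$

Hence $\phi\le1/4$. The tensor $\mathcal X$ and the decoder's input can be computed from the observations of Lemma 5.5. That lemma gives $K\ge N/(12\gamma^2)\ge c\Phi/\epsilon^2$.

*Lower bound $D_1/\epsilon$.* Now take $N=D_1$, $T_0=T$ and $\gamma^2=16\epsilon$. Let $X_1=Q$, and let the first column of $Y_1$ be $\omega+\gamma Q\sigma/\sqrt N$. All other responses are zero, and all other designs have orthonormal columns. Let $z$ be $\sqrt N$ times the first column of $W_1$.

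On the event (9), a rank-one tensor shows that $\mathrm{OPT}\le1+\epsilon$. A $(1+\epsilon)$-approximation thus has $(1-\epsilon)(1+\gamma^2\phi)\le(1+\epsilon)^2$, which forces $\phi\le1/4$. Lemma 5.5 gives $K\ge D_1/(192\epsilon)$. ∎

We finish with the sketch used by Yu & Liu (2016), and find the sharp form of their Approximation Guarantee lemma for the rank-constrained problem.

**Theorem 5.7 (Count Sketch).** *Assume (A), $T\ge D_1D_3/\epsilon$ and $\delta\le1/20$. The least $K$ for which sketch-and-solve with a count sketch succeeds with probability at least $1-\delta$ on every instance is $\Theta(D_1^2D_3/(\delta\epsilon^2))$.*

*Proof.* By Lemma 5.1, the probability that some slice has $\xi>\epsilon/3$ is at most $162D_1^2D_3/(K\epsilon^2)$. This gives the upper bound.

Conversely, suppose that $K$ rows suffice. By Theorem 5.6, $K\ge c(D_1/\epsilon+1/\epsilon^2)$. So $K\ge4D_1$, and we can choose an integer $b=\Theta(1/\epsilon)$ with $b\le1/(4\epsilon)$ and $4b^2\le K$.

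*The equations.* Use the selection system with $r=1$ in the narrow layout. Then (6) is exactly (7), and the $\beta$ entries of both $f_1$ and $f_2$ equal $x$.

Take two groups of size $n=\lfloor D_1/12\rfloor$, which select standard basis vectors $u,v\in\mathbb R^n$. Take also $\ell$ groups of size 2, where $D_3/8<2^\ell\le D_3/4$. They select the binary digits of a number $\kappa\in\{0,\dots,2^\ell-1\}$, which is linear in $x$.

Add $2n$ *display* coordinates on which $f_1=(u,v)$. Add two coordinates $i_1,i_2$ on which $f_1=(1,0)$ and $f_2=(\kappa,1)$. For each $0\le k<2^\ell$, put a column $w_k$ in a new slice. Its head is $y_ke_1+y_k'e_2$ with $y_k,y_k'$ free, and we require $w_k(i_1)-k\,w_k(i_2)=1$. By (5), this says that

$$y_k+y_k'(\kappa-k)=1,$$

and $w_k$ displays $y_k(u,v)$. So $y_\kappa=1$, while every other $y_k$ may be zero. We have used $R+6n+4\ell+2\le D_1$ coordinates and $R+\ell+3+2^\ell\le D_3$ slices.

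*The samples.* The first $2D_1$ samples carry $\nu\|\mathcal W\|^2+\lambda\sum_m\|C_mW_m-E_m\|^2$. Each later sample has response zero and is nonzero in at most one slice.

- For $k\ge1$, each display entry of $w_k$ is read by its own block of $b$ samples, with weight $1/\sqrt{2b}$. On solutions of the equations, $w_k$ then contributes $y_k^2$.
- One *special* sample reads the sum of the first $n$ display entries of $w_0$, with weight $\sqrt{1-2\epsilon}$. On solutions, $w_0$ contributes $(1-2\epsilon)y_0^2$.

These samples fit within $T$, and the rest are zero.

For each $(\kappa,u,v)$, fix a solution with $y_k=0$ for $k\ne\kappa$ and with unnamed columns zero. Choose $\nu>0$ so that $T\nu\|\mathcal W\|^2\le\epsilon^2/100$ on all these solutions. Taking $\kappa=0$ gives $(1+\epsilon)\mathrm{OPT}\le1-\epsilon$.

Every solution with $\kappa\ne0$ has loss at least 1. By compactness, as in Lemma 5.4, we can take $\lambda$ so large that every $(1+\epsilon)$-approximation has squared residual above $1-3\epsilon$ at the special sample.

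With probability at least $1-2D_1/K\ge1/2$, the special sample collides with none of the first $2D_1$ samples. In that case every $(1+\epsilon)$-approximation has $\mathcal L_S>1-3\epsilon$.

*A harmful collision.* For $k\ge1$ and $i,j\in[n]$, consider the two blocks that read display entries $i$ and $n+j$ of $w_k$. Let $E_{kij}$ be the event that exactly one pair of these $2b$ samples collides, that this pair joins the two blocks, and that its signs are opposite. Since $\|S\|_{\rm op}^2\le T$, on this event the solution fixed for $(k,e_i,e_j)$ has

$$\mathcal L_S\le(\sqrt{1-1/b}+\epsilon/10)^2<1-3\epsilon.$$

Put $\pi=b^2/(2K)$. Then

$$\Pr E_{kij}=\pi\prod_{l=1}^{2b-2}(1-l/K)\in[\pi/2,\pi].$$

Opposite-sign collisions of two distinct pairs of samples are independent. So two distinct events $E_{kij}$ occur together with probability at most $\pi^2$. With $\Lambda=(2^\ell-1)n^2\pi$, the second moment method shows that some $E_{kij}$ occurs with probability at least $\Lambda/(4+4\Lambda)$.

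These events are independent of the event for the special sample. So sketch-and-solve fails with probability at least $\min\{\Lambda,1\}/16$. Hence $\Lambda\le16\delta$, and

$$K\ge\frac{(2^\ell-1)n^2b^2}{32\delta}\ge\frac{cD_1^2D_3}{\delta\epsilon^2}.\qquad∎$$

## 6. Applications

### 6.1 Multi-task Learning

Consider $D_3$ tasks with scalar responses, whose coefficient vectors lie in a common $R$-dimensional subspace. This is the case $D_2=1$. The narrow layout uses only one response per slice. So the lower bound proof applies with $M_0=\lfloor D_3/(2r)\rfloor$ and with $RD_3$ in place of $p$. Under the conditions of (A) other than the one on $D_2$, an oblivious sketch needs

$$\Omega\big(\min\{D_1,RD_3\log(2+D_1/D_3)\}/\epsilon^2\big)$$

rows. With as many tasks as features, a shared plane already forces $\Omega(D_1/\epsilon^2)$.

### 6.2 Spatio-temporal Forecasting

A lag-$L$ autoregression of $M$ variables at $P$ locations has dimensions $PL\times P\times M$. The bound of Yu & Liu (2016) is then of order $P^4L^2M^2/\epsilon^2$. For the loss without their Laplacian term, and under the hypotheses of the upper bound, Theorem 5.6 gives

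$$O\big(PL/\epsilon+(R^3+RM)\log(2+PL)/\epsilon^2\big)$$

rows. We make no lower bound claim for autoregressive designs.

## 7. Discussion

(1) The instances behind the $\epsilon^{-2}$ lower bounds are ill-conditioned. They fall within the sketching guarantee of Yu & Liu (2016), which has no conditioning hypothesis. They do not satisfy the restricted isometry property used in their convergence theorem. The $D_1/\epsilon$ lower bound does hold under that property, since on the event (9) its instance has isometry constant at most $\epsilon$. We do not determine the $\epsilon^{-2}$ term under restricted isometry, or for $R=1$.

(2) The theorems concern the size of the sketch. They do not assert that projected gradient, or any efficient method, finds the minimizer of the sketched problem.

(3) The two sketches can be composed. A count sketch of the size in Theorem 5.7 is applied in input-sparsity time and preserves every loss value up to $1\pm\epsilon/3$. A Gaussian sketch of its output then reaches the size in Theorem 5.6.

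## 8. Conclusion

Under (A), the optimal oblivious sketch for slice-wise Tucker regression has $\Theta(D_1/\epsilon+\Phi/\epsilon^2)$ rows. With enough samples, sketch-and-solve with a count sketch needs $\Theta(D_1^2D_3/(\delta\epsilon^2))$ rows. Low rank reduces the number of parameters, but it also lets the slices encode discrete choices. The number of such choices determines what the rank constraint costs in the worst case.
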